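# Timed Soft Concurrent Constraint Programs on Finite Domains: A Counting Index for Comparing Semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

The timed soft concurrent constraint language *tsccp* is parametric in a c-semiring of preferences. We ask when its instance over one semiring can be translated into its instance over another. We assume maximal parallelism and a finite domain with at least two elements. Translations must preserve parallel composition, and may depend on finite sets of preference values and shared variables fixed in advance.

When thresholds are semiring values, the answer depends on one number, the *counting index*: the least $k$ such that $b\le a$ implies $ba^{k-1}=ba^k$, or $\omega$ if there is none. Translations preserving both possible and guaranteed success exist exactly when the index does not decrease. The instances thus form a chain $1<2<\dots<\omega$. The same criterion holds for the full language, with pointwise thresholds, if the target semiring is not idempotent. If only possible success is preserved, two classes remain for valued thresholds, and one for the full language. We also show that a whole program over any c-semiring can be simulated step by step, with constant slowdown, by a crisp program.

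## 1 Introduction

Agents competing for a resource often act at the same instant and in the same way. Two bidders in an auction, for example, may place identical bids in one clock cycle. Whether anybody can notice that there were two depends on how bids are combined. Two equal costs add up, while two equal fuzzy preferences leave the same trace as one.

The language *tsccp* of Bistarelli, Gabbrielli, Meo and Santini (2014) was designed for such interactions. It combines the clock and the maximal parallelism of *tccp* (de Boer et al. 2000) with the preferences of soft concurrent constraint programming (Bistarelli et al. 2006). Preferences come from an arbitrary c-semiring, so the definition yields a Boolean language, a fuzzy one, a weighted one, and many others. It is natural to ask how many of these really differ.

In this paper we compare the instances over a finite domain, using translations that preserve parallel composition. The translated agents draw their preference values and shared variables from arbitrary finite sets fixed in advance. Recursion, hiding and process creation are unrestricted.

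For agents with valued thresholds, we show that an instance can reproduce the successes and failures of another exactly when its *counting index* is at least as large. The index says how far identical agents can count themselves. Nothing else about the semiring matters, including its size and whether its order is total. The criterion extends to pointwise thresholds when the target is not idempotent. The index can exceed the exponent at which powers stabilize, because an agent can use a local variable to see more than an outside observer.

The main work lies in constructing the translations. The two semirings need not be algebraically related, and a translated agent does not know how many others run beside it. Moreover, the translated agents share finitely many variables in a monotonic store, although they may run forever. We prove that a bounded number of exchanges suffices, whatever the number of agents and the length of the computation.

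The paper proceeds as follows. Section 2 recalls the language, and Section 3 defines embeddings and the index. Section 4 reduces each program to a finite semiring. Section 5 determines what an agent can observe and proves the separations. Section 6 bounds the communication needed between parallel agents, and Section 7 builds the translations. Section 8 derives the classification. Related work is discussed in Section 9, and Section 10 concludes.

## 2 Background

### 2.1 Soft Constraints

A *c-semiring* (Bistarelli et al. 1997) is a commutative semiring $\langle S,+,\times,\mathbf 0,\mathbf 1\rangle$ with $a+a=a$ and $a+\mathbf 1=\mathbf 1$. We always assume $\mathbf 0\ne\mathbf 1$, and write $ab$ for $a\times b$. The order is defined by $a\le b$ iff $a+b=b$. Finite sums are least upper bounds, both operations are monotone, and $ab\le a$. We call $S$ *idempotent* if $a^2=a$ for all $a$.

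Throughout the paper, countably many variables range over a fixed finite domain $D$ with $|D|\ge2$. A *constraint* maps assignments $\eta$ to $S$ and depends on finitely many variables. It is *crisp* if its values lie in $\{\mathbf 0,\mathbf 1\}$. The product $\otimes$ and the order $\sqsubseteq$ are pointwise, and $\sigma$ *entails* $c$ if $\sigma\sqsubseteq c$. The projection $\sigma{\Downarrow_Y}$ sums over the values of the variables outside $Y$. The diagonal $d_{xy}$ is the crisp constraint $x=y$.

### 2.2 Timed Soft Concurrent Constraint Programming

Agents are given by

$$A::=\mathbf{success}\mid \mathbf{tell}(c)\to_\tau A\mid \textstyle\sum_i\mathbf{ask}(c_i)\to_{\tau_i}A_i\mid \mathbf{now}_\tau\,c\ \mathbf{then}\ A\ \mathbf{else}\ A\mid A\parallel A\mid\exists x\,A\mid p(y).$$

Each procedure has a declaration $p(x)::B$ with $Fv(B)\subseteq x$, and an agent uses finitely many procedures.

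A threshold $\tau$ is either *valued*, that is, an element $a\in S$, or *pointwise*, that is, a constraint $\phi$. A store $\sigma$ *passes* $a$ unless $\sigma{\Downarrow_\emptyset}<a$. It passes $\phi$ unless $\sigma\sqsubseteq\phi$ and $\sigma\ne\phi$. An omitted threshold is $\mathbf 0$, which every store passes.

We restate rules R1–R17 of Bistarelli et al. (2014) in terms of *moves*. A move $(\delta,A')$ of $A$ in the store $\sigma$ gives the step $\langle A,\sigma\rangle\to\langle A',\sigma\otimes\delta\rangle$. An agent without moves is *blocked*.

- **success** is blocked.
- $\mathbf{tell}(c)\to_\tau A$ has the move $(c,A)$ if $\sigma\otimes c$ passes $\tau$.
- A choice has the move $(\mathbf 1,A_i)$ whenever $\sigma$ entails $c_i$ and passes $\tau_i$.
- A **now** agent is blocked if $\sigma$ does not pass $\tau$. Otherwise, let $B$ be its first branch if $\sigma$ entails $c$, and its second if not. The agent has the moves of $B$, or the move $(\mathbf 1,B)$ if $B$ is blocked.
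- $A\parallel B$ is blocked if both sides are. Otherwise every unblocked side moves, and the told constraints are multiplied.
- $\exists x\,A$ has the moves of $A$ with $x$ replaced by a globally fresh variable.
- Given $p(x)::B$, the call $p(x)$ has the move $(\mathbf 1,B)$. Any other call $p(y)$ has the move $(\mathbf 1,\exists x((\mathbf{tell}(d_{xy})\to\mathbf{success})\parallel B))$, with $x$ renamed apart from $y$.

Computations start from the store $\mathbf 1$. A configuration is *successful* if its agent is a parallel composition of copies of **success**. The observables $\mathcal O(A)$ are the constraints $\sigma{\Downarrow_{Fv(A)}}$, for the stores $\sigma$ of reachable successful configurations.

We say that $A$ *may succeed* if some computation reaches success, and that it *must succeed* if every maximal computation does. We write $\mathit{loop}$ for a procedure that calls itself forever.

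A *thread* is an agent that is neither **success** nor a parallel composition. Every agent is a parallel composition of threads and copies of **success**, and its threads choose their moves independently.

## 3 Embeddings and the Counting Index

Let $\mathcal L(S)$ be the set of agents over $S$. Let $\mathcal L_v(S)$ be the set of *valued agents*, whose thresholds are all valued.

A *signature* $(K,X)$ consists of a finite set $K\subseteq S$ containing $\mathbf 0,\mathbf 1$ and a finite set $X$ of variables. An agent has this signature if its free variables lie in $X$ and its constraints and thresholds, including those of its procedures, take values in $K$.

**Definition 1 (Embeddings).** A language *embeds weakly* in another if, for every signature, there is a translation $[\![\cdot]\!]$ of its agents of that signature into the other language such that:

1. $[\![A\parallel B]\!]=[\![A]\!]\parallel[\![B]\!]$;
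2. $A$ may succeed iff $[\![A]\!]$ may succeed.

It *embeds strongly* if the translations can be chosen so that, in addition:

3. $A$ must succeed iff $[\![A]\!]$ must succeed.

Signatures remove an obstacle of mere cardinality. Parallel contexts distinguish agents that tell different constants, so no single translation sends the uncountable fuzzy language into the countable Boolean one.

**Definition 2 (Counting index).** The index $\lambda(S)$ is the least $k\ge1$ such that

$$b\le a\ \Longrightarrow\ ba^{k-1}=ba^k\qquad\text{for all }a,b\in S.\tag{1}$$

If there is no such $k$, then $\lambda(S)=\omega$.

Condition (1) for $k$ implies it for every larger integer. It is equivalent to the identity $b(a+b)^{k-1}=b(a+b)^k$, so passing to a subsemiring or a quotient cannot increase the index.

Let $\kappa(S)$ be the least $k\ge1$ such that $a^k=a^{k+1}$ for all $a$. When it exists, $\lambda(S)\le\kappa(S)+1$, so finite semirings have finite index. Taking $b=a$ in (1) gives $\kappa(S)\le\lambda(S)$.

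**Example 1 (Idempotent semirings).** We have $\lambda(S)=1$ iff $S$ is idempotent. One direction follows from $\kappa\le\lambda$. For the other, $b\le a$ gives $b=b^2\le ba\le b$. Thus the Boolean, fuzzy and set-based semirings have index 1.

**Example 2 (Costs).** The weighted semirings $\langle\mathbb N\cup\{\infty\},\min,+\rangle$ and $\langle\mathbb R_{\ge0}\cup\{\infty\},\min,+\rangle$ have index $\omega$, as does the probabilistic semiring.

Let $W_k$ consist of the costs $0,\dots,k$, with addition truncated at $k$. Then $\lambda(W_k)\ge\kappa(W_k)=k$. Condition (1) holds for $k$, since either $a$ costs nothing or $ba^{k-1}$ already costs $k$. Hence $\lambda(W_k)=k$.

**Example 3 (The index differs from $\kappa$).** Consider the chain

$$\mathbf 1>a>a^2>b>ab>\mathbf 0,\qquad a^3=a^2,\qquad a^2b=b^2=\mathbf 0,$$

with maximum as sum. Multiplication by $a$ sends the listed elements to $a,a^2,a^2,ab,\mathbf 0,\mathbf 0$. Multiplication by $b$ sends them to $b,ab,\mathbf 0,\mathbf 0,\mathbf 0,\mathbf 0$. Both maps are monotone, so this is a c-semiring. It has $\kappa=2$, but $\lambda=3$ because $ba\ne ba^2$.

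## 4 A Finite Semiring for Each Signature

We use two facts about upward-closed subsets of $\mathbb N^r$. By Dickson's lemma, each has finitely many minimal elements, and there is no infinite strictly increasing chain of them. By the theorem of Maclagan (2001), there is no infinite family of them that are pairwise incomparable under inclusion.

Let $S_K$ be the subsemiring generated by $K$.

**Lemma 1.** For every finite $K\subseteq S$ containing $\mathbf 0,\mathbf 1$, there is a homomorphism $h$ from $S_K$ onto a finite c-semiring $F$ such that $h^{-1}(h(a))=\{a\}$ for all $a\in K$.

*Proof.* Let $K=\{a_1,\dots,a_r\}$. The upward-closed subsets of $\mathbb N^r$ form a semiring under union and elementwise addition. Let $\mathit{val}(I)$ be the sum of $\prod_i a_i^{m_i}$ over the minimal $m\in I$. Larger exponents give smaller products, so $\mathit{val}$ is a homomorphism onto $S_K$.

For $a\in K$, consider the families $\{I:\mathit{val}(I)\le a\}$ and $\{I:\mathit{val}(I)<a\}$. Both are closed under upward-closed subsets. By the two facts above, each has finitely many maximal members $J$, and consists of the $I$ contained in one of them. Choose $B$ bounding all coordinates of the minimal elements of all these $J$.

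Write $m\wedge B$ for coordinatewise truncation at $B$, and put $\mathit{tr}(I)=\{m\wedge B:m\in I\}$. For each of the sets $J$, we have $m\in J$ iff $m\wedge B\in J$. Hence $\mathit{tr}(I)$ determines whether $\mathit{val}(I)=a$, for each $a\in K$. Also, equality of $\mathit{tr}$ is a congruence with finitely many classes, because

$$(m+m')\wedge B=((m\wedge B)+(m'\wedge B))\wedge B.$$

On $S_K$, put $x\approx x'$ if

$$px+q=a\iff px'+q=a\qquad\text{for all }p,q\in S_K,\ a\in K.$$

This is a congruence. It has finitely many classes, since $\mathit{tr}(I)=\mathit{tr}(I')$ implies $\mathit{val}(I)\approx\mathit{val}(I')$. Taking $p=\mathbf 1$ and $q=\mathbf 0$ shows that each $a\in K$ is alone in its class. Let $F=S_K/{\approx}$. ∎

**Proposition 1 (Finite reduction).** Let $A$ have signature $(K,X)$, and obtain $hA$ by applying $h$ to its constraints and thresholds. The computations of $hA$ are exactly the images under $h$ of those of $A$, with corresponding moves enabled at each step. Moreover, $\lambda(F)$ is finite and at most $\lambda(S)$.

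*Proof.* Stores take values in $S_K$. Every test compares finite sums and products of such values with elements $a\in K$, using $=$ and $\le$. We have $x=a$ iff $h(x)=h(a)$. Applying this to $x+a$ gives $x\le a$ iff $h(x)\le h(a)$. So corresponding tests have the same outcomes. The claims about the index follow from the remarks after Definition 2. ∎

For weighted semirings, $h$ can simply merge the finite costs above the largest finite cost in $K$. If $\lambda(S)$ is finite, the generators have finitely many products. Then $S_K$ is finite, and we take $h$ to be the identity.

## 5 What an Agent Can Observe

### 5.1 Profiles

A *profile* over a finite set $Y$ of variables maps each $\theta\in D^Y$ to a nonempty finite subset of the semiring. We also regard it as a profile over any larger set. The profile of a constraint is

$$\sigma[Y](\theta)=\{\sigma\eta:\eta\text{ extends }\theta\}.$$

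Sets are multiplied elementwise, and profiles pointwise. The *restriction* $P{\restriction}Y'$ to $Y'\subseteq Y$ takes the union over all extensions of an assignment. The definitions give:

- **(P1)** $\sigma[Y]{\restriction}Y'=\sigma[Y']$.
- **(P2)** If $Y\subseteq Z$ and $\sigma$ does not depend on $Z\setminus Y$, then $\sigma[Z]=\sigma[Y]$.
- **(P3)** If $\sigma$ and $\sigma'$ share only variables of $Y$, then $(\sigma\otimes\sigma')[Y]=\sigma[Y]\,\sigma'[Y]$.

We use the Egli–Milner preorder: $U\preceq U'$ if each element of $U$ is below an element of $U'$, and each element of $U'$ is above an element of $U$. It extends pointwise to profiles. Products and restrictions are monotone, and the constant profile $\{\mathbf 1\}$, written $\mathbf 1$, is greatest. If $\sigma\sqsubseteq\sigma'$, then $\sigma[Y]\preceq\sigma'[Y]$.

From now on we treat two cases together.

- In the *valued case*, only valued agents are considered. We write $U\equiv U'$ if $\sum U=\sum U'$. An integer $k$ is *adequate* for a semiring if it is at least the index.
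- In the *general case*, all agents are considered. Then $U\equiv U'$ also requires that, for every element $w$, the set $wU$ is a singleton iff $wU'$ is. Adequacy also requires $k\ge2$.

We extend $\equiv$ pointwise to profiles. Note that $U\preceq U'\preceq U$ implies $U\equiv U'$: the sums agree, and a set equivalent under $\preceq$ to a singleton equals it.

**Lemma 2.** If $Fv(A)\subseteq Y$, the moves of $A$ in $\sigma$ depend only on the $\equiv$-class of $\sigma[Y]$, up to the choice of fresh variables.

*Proof.* By (P2), we may add to $Y$ the fresh variables used in evaluating $A$. Put $P=\sigma[Y]$ and $s_\theta=\sum P(\theta)$. For $c$ and $\phi$ over $Y$:

- $\sigma\sqsubseteq c$ iff $s_\theta\le c\theta$ for all $\theta$;
- $(\sigma\otimes c){\Downarrow_\emptyset}=\sum_\theta(c\theta)s_\theta$;
- $\sigma\otimes c\sqsubseteq\phi$ iff $(c\theta)s_\theta\le\phi\theta$ for all $\theta$;
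- $\sigma\otimes c=\phi$ iff each $(c\theta)P(\theta)$ is a singleton and $(c\theta)s_\theta=\phi\theta$.

These cover all tests, and valued agents need only the first two. ∎

**Lemma 3 (One more copy).** Let $k$ be adequate and $n\ge k$. Let $U,W$ be nonempty finite sets with $\sum U\le\sum W$. Then $UW^{n-1}\equiv UW^n$.

*Proof.* Put $b=\sum U$ and $a=\sum W$. The two sums are $ba^{n-1}$ and $ba^n$. They are equal by (1); call their value $s$.

In the general case $n\ge2$. Since $wU$ also satisfies the hypothesis, it suffices to show that $UW^{n-1}=\{s\}$ iff $UW^n=\{s\}$.

Suppose $UW^n=\{s\}$. For $x\in UW^{n-1}$ and $w\in W$, we have $s=xw\le x\le s$.

Conversely, suppose $UW^{n-1}=\{s\}$, and let $w\in W$. The element $ba^{n-2}w$ is a sum of elements of $UW^{n-1}$, so it equals $s$. Therefore $sw=ba^{n-1}w=sa=s$. ∎

### 5.2 Counting Identical Agents

Write $B^n$ for $n$ copies of $B$ in parallel.

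**Proposition 2.** Let $k$ be adequate for $T$, and let $B$ be an agent over $T$. If $B^k$ must succeed, then $B^{k+1}$ may succeed. If $k=1$, it is enough that $B$ may succeed.

*Proof.* Call a computation of $B^n$ *symmetric* if all copies always make the same moves, up to renaming their local variables. Put $X=Fv(B)$. At a given time of such a computation, let $\sigma_j$ be the product of the constraints told by copy $j$. All the $\sigma_j$ have the same profile $f$ over $X$.

Let $Y$ consist of $X$ and the current free variables of the first copy. By (P2) and (P3), the store has profile $\sigma_1[Y]f^{n-1}$ over $Y$. The other copies see renamings of this profile, so they have the same moves. Hence every symmetric computation extends to a maximal computation that is symmetric.

It follows that $B^k$ has a successful symmetric computation. When $k=1$, every computation is symmetric, so possible success suffices.

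Each element of $\sigma_1[Y](\theta)$ belongs to $f(\theta|_X)$. Lemma 3 therefore gives $\sigma_1[Y]f^{k-1}\equiv\sigma_1[Y]f^k$. By Lemma 2 and induction on time, $k+1$ copies can perform the same sequence of moves. ∎

**Proposition 3.** If $1\le k<\lambda(S)$, there is a valued agent $C$ over $S$ such that $C^k$ must succeed and $C^{k+1}$ cannot succeed.

*Proof.* Choose $b\le a$ with $ba^k<ba^{k-1}$, and fix $d\in D$. Let $c$ have value $b$ when $u=d$, and $a$ otherwise. Let $c'$ have value $ba^k$ when $u=d$, and $\mathbf 1$ otherwise. Define

$$C=\exists u\,\bigl(\mathbf{tell}(c)\to\mathbf{now}\ c'\ \mathbf{then}\ \mathit{loop}\ \mathbf{else}\ \mathbf{success}\bigr).$$

After one step of $C^n$, fix one copy's variable to $d$ and sum over the others. The result is $b(a+b)^{n-1}=ba^{n-1}$. So each copy finds $c'$ entailed when $n=k+1$, and none does when $n=k$. ∎

**Example 4 (Pointwise thresholds).** The requirement $k\ge2$ cannot be dropped in the general case. Over the Boolean semiring, let $c$ be $u=d$. The agent

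$$\exists u\,(\mathbf{tell}(c)\to\mathbf{ask}(\mathbf 1)\to_c\mathbf{success})$$

succeeds alone, but two copies deadlock. A pointwise threshold thus detects constraints on another agent's local variables.

## 6 A Bounded Number of Censuses

Fix a signature $(K,X)$. By Proposition 1, we may work over the finite semiring $F$. Fix $k$ adequate for $F$.

Let $M_Y$ be the finite partial order of profiles over $Y$, modulo the equivalence induced by $\preceq$. Products, restrictions and $\equiv$ are well defined on these classes. Put

$$M=M_X,\qquad N=\max(k,|M|+1),\qquad E=2N|M|.$$

These constants do not depend on the agent.

Consider a computation of an agent of this signature. Each initial thread, together with its descendants, is a *component*. Distinct components share only variables of $X$. Let $\sigma_i(t)$ be the product of the constraints told by component $i$ up to time $t$, and let $f_i(t)\in M$ be its profile over $X$.

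The *state* of component $i$ is $(f_i(t),\ell)$. Here $\ell=1$ if the component is *live*, that is, still has a thread, and $\ell=0$ otherwise. States start at $(\mathbf 1,1)$ and only decrease, so a component enters each state at most once.

Call the step from time $t-1$ to time $t$ *round $t$*.

**Definition 3 (Census).** A state is *announced* in a round if some component enters it in that round, and it was announced in fewer than $N$ earlier rounds. A *census* is held in each round with an announcement. Its *participants* are the components that were live at the start of that round. For each state $s$, the $e$-th census records

$$r_e(s)=\min(k,\ \text{number of participants in state $s$ at the end of the round}).$$

There are $2|M|$ states, so at most $E$ censuses are held.

**Lemma 4.** Suppose census $e$ is held in round $t_0$, and let $n(f)$ be the number of components $j$ with $f_j(t_0)=f$. Then $\hat n(f)=\min(k,n(f))$ satisfies

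$$\hat n(f)=\min\Bigl(k,\ r_e(f,1)+\sum_{e'\le e}r_{e'}(f,0)\Bigr).$$

*Proof.* Every live component participates in census $e$. A finished component can participate in state $(f,0)$ only in the round in which it finishes. If all finished components with profile $f$ did so, the formula is immediate.

Otherwise one of them finished in a round without a census. Then $(f,0)$ had already been announced in $N\ge k$ rounds, and both sides equal $k$. ∎

After this census, define the *estimate* of component $i$ by

$$R_i=\prod_{f\in M}f^{\,\hat n(f)-\epsilon_i(f)},\tag{2}$$

where $\epsilon_i(f)$ is 1 for $f=f_i(t_0)$ and 0 otherwise. Before the first census, let $R_i=\mathbf 1$. The next lemma shows that an estimate stays correct until the next census, although components keep changing in between.

**Lemma 5 (Correctness of estimates).** Let $\sigma$ be the store at time $t$, and let $R_i$ be the latest estimate. If $Y$ consists of $X$ and some local variables of component $i$, then

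$$\sigma[Y]\equiv\sigma_i(t)[Y]\,R_i.$$

*Proof.* Put $v=\sigma_i(t)[Y]$. By (P2) and (P3), $\sigma[Y]=v\prod_{j\ne i}f_j(t)$ in $M_Y$. If no census has been held, no state has changed, and we are done. Otherwise let $t_0$ be the round of the latest census, and put $Q=\prod_{j\ne i}f_j(t_0)$.

We first show that $\prod_{j\ne i}f_j(t)=Q$. Suppose $f=f_j(t)\ne f_j(t_0)$. Then a state with profile $f$ was entered after round $t_0$ without being announced. It had therefore been announced $N$ times by round $t_0$, and so had been entered by $N$ distinct components. At least $|M|$ of them differ from $i$. Thus $Q$ has $|M|$ factors $g_1,\dots,g_{|M|}\preceq f$.

The $|M|+1$ partial products $\mathbf 1,g_1,g_1g_2,\dots$ decrease, so two consecutive ones coincide. For the corresponding partial product $p$ we get

$$p=pg_l\preceq pf\preceq p.$$

Since $p$ is a factor of $Q$, it follows that $Qf=Q$. Applying this to the set $J$ of all $j\ne i$ whose profile has changed gives

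$$Q=Q\prod_{j\in J}f_j(t)\preceq\prod_{j\ne i}f_j(t)\preceq Q.$$

It remains to show that $vQ\equiv vR_i$. Choose a representative for each class in $M$, and suppose $n(f)>k$. Write $vQ=Uf^{n(f)-1}$. If $f\ne f_i(t_0)$, then $U$ has a factor $f$. If $f=f_i(t_0)$, then $U$ has the factor $v$, and $v{\restriction}X\preceq f$.

In both cases $\sum U(\theta)\le\sum f(\theta|_X)$ for every $\theta$. Repeated use of Lemma 3 gives $Uf^{n(f)-1}\equiv Uf^{k-1}$. Doing this for each $f$ in turn yields $vR_i$. ∎

## 7 The Translations

We now implement the census over a target semiring $T$.

**Definition 4 (Tracking).** An agent $A'$ *tracks* $A$ if its maximal computations divide into rounds of 20 steps, and there is a relation between configurations of $A$ and configurations of $A'$ at round boundaries such that:

1. the initial configurations are related;
2. related configurations are both successful or both unsuccessful;
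3. from related configurations, each step of $A$ is matched by a round of $A'$, and conversely, leading to related configurations.

Here an unsuccessful blocked configuration of $A$ is given an idle step to itself.

Tracking preserves both possible and guaranteed success, in both directions.

### 7.1 Controllers

A *register* is a tuple of variables, read through a fixed surjection onto a finite range. Every finite range is available because $|D|\ge2$. A *flag* is a register with range $\{0,1\}$, and is *raised* by telling that it equals 1.

A *controller* is a finite-state process holding a list of registers. In one *beat*, it makes finitely many entailment tests. According to the answers, it then chooses from a nonempty finite set of actions. An action creates local registers, tells a constraint, and replaces the controller by zero or more controllers.

Each controller state becomes a procedure $q(r)::\mathbf{ask}(\mathbf 1)\to B$. Here $B$ is a tree of **now** tests, with leaves of the form

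$$\textstyle\sum_j\mathbf{ask}(\mathbf 1)\to\exists r_j\bigl(\mathbf{tell}(c_j)\to(q_{j1}(\cdots)\parallel\dots\parallel q_{jm}(\cdots))\bigr).$$

An empty composition is **success**. A beat takes exactly four steps: the call, the initial ask, the tests together with the choice, and the tell. Controllers started together therefore remain synchronized, and in each beat all tests precede all actions.

The diagonals used to pass parameters are told in the second step. They only make fresh variables into aliases of existing ones, so we identify aliases from now on.

Every store below is the product of a satisfiable crisp constraint $\beta$ and some soft constraints on other variables. These soft constraints all have value $\mathbf 1$ at one common assignment. Hence a crisp condition not involving their variables is entailed iff it holds in every solution of $\beta$.

In particular, a controller can test whether a flag is raised. By testing $r\ne w$ for each $w$, it can also find all values that a register $r$ takes in solutions of $\beta$.

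### 7.2 Simulating One Component

Represent the history of a component by a tree. The root carries the initial thread. In each round, every unexpanded node $\nu$, carrying $G_\nu$, is *expanded* by a move $(\delta_\nu,A')$. If $G_\nu$ is blocked, we use $(\mathbf 1,G_\nu)$. The children $\nu1,\dots,\nu m$ carry the threads of $A'$; possibly $m=0$. The unexpanded nodes are thus the current threads.

Put $Y_\nu=X\cup Fv(G_\nu)$. Let $Z_\nu$ consist of $Y_\nu$ and the fresh variables of the move.

Each node has three registers: $I_\nu$ and $O_\nu$ with range $M_{Y_\nu}$, and $L_\nu$ with range $\{0,1\}$. When $\nu$ is expanded, the following crisp constraints are told, where $\max\emptyset=0$:

$$\begin{aligned}
I_\nu&\preceq\Bigl(\delta_\nu[Z_\nu]\prod_jI_{\nu j}\Bigr){\restriction}Y_\nu,\\
O_{\nu j}&\preceq\Bigl(O_\nu\,\delta_\nu[Z_\nu]\prod_{l\ne j}I_{\nu l}\Bigr){\restriction}Y_{\nu j}\qquad(1\le j\le m),\\
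L_\nu&\le\max_jL_{\nu j}.
\end{aligned}\tag{3}$$

**Lemma 6.** After $t$ rounds, the constraints (3) of component $i$ have a greatest solution. In it, $(I,L)$ at the root is the state of the component, and $O_\nu=\sigma_i(t)[Y_\nu]$ at each unexpanded node.

*Proof.* Give the top value to $I$ and $L$ at unexpanded nodes, and to $O$ at the root. Define the other values by equality in (3): first $I$ and $L$ from the leaves upwards, then $O$ from the root downwards. This is a solution. By monotonicity and induction in the same order, every solution lies below it.

A variable occurring in the subtree of $\nu$ either belongs to $Y_\nu$, or was created in that subtree and occurs nowhere else. For an expanded $\nu$, split the told constraints into $\delta_\nu$, the part told outside the subtree of $\nu$, and the parts told in the subtrees of its children. These parts share only variables of $Z_\nu$. Within $Z_\nu$, the outside part depends only on $Y_\nu$, and the part of child $\nu j$ only on $Y_{\nu j}$.

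By (P1)–(P3) and the same induction, $I_\nu$ is the profile over $Y_\nu$ of what was told inside the subtree of $\nu$. Likewise, $O_\nu$ is the profile of what the component told outside it. Finally, $L_\nu=1$ iff the subtree contains an unexpanded node. The claims follow, since $Y_\nu=X$ at the root. ∎

A controller can read these values, as the greatest values that the registers take in a solution.

Each current thread is handled by a controller called its *worker*. The worker remembers the thread up to renaming of variables outside $X$, and profiles refer to these variables by their positions in the thread. This needs finitely many states, because every reachable thread is a renamed subagent of the initial agent, of a procedure body, or of the unfolding of a call.

### 7.3 Counting in the Target Semiring

**Proposition 4.** If $\lambda(T)\ge k$, there is a translation into $\mathcal L_v(T)$ that preserves parallel composition and such that $[\![A]\!]$ tracks $A$.

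*Proof.* Choose $b\le a$ in $T$ with

$$b>ba>\dots>ba^{k-1}.\tag{4}$$

For $k=1$, take $a=b=\mathbf 1$. For $k\ge2$, take a pair violating (1) at $k-1$. An earlier equality in (4) would propagate to the last pair, so all the inequalities are strict.

The translated agents share the following registers, for all $1\le e\le E$, states $s$ and $1\le j\le k$:

- flags $\mathit{new}(e,s)$ and $\mathit{rec}(e,s,j)$;
- one register $z$, whose range consists of $\bot$ and the pairs $(e,s)$.

Each component has private flags $\mathit{est}(e,R)$ for $R\in M$, a private bit $u$, and its root registers. Its *token* for $(e,s)$ is the constraint with value

$$\mathbf 1\ \text{ if }z\ne(e,s),\qquad a\ \text{ if }z=(e,s),\ u=0,\qquad b\ \text{ if }z=(e,s),\ u=1.$$

All tokens have value $\mathbf 1$ at $z=\bot$, as Section 7.1 requires.

Suppose that exactly $n$ components have each told their token for $(e,s)$ once. Fix $z=(e,s)$ and $u=1$ for one of them, and sum the store over the other variables. The result is $b(a+b)^{n-1}=ba^{n-1}$.

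This component can test the constraint with value $ba^{j-1}$ when $z=(e,s)$ and $u=1$, and value $\mathbf 1$ otherwise. By (4), for $1\le j\le k$ it is entailed iff $n\ge j$. So the component can determine $\min(k,n)$.

Put $[\![\mathbf{success}]\!]=\mathbf{success}$ and $[\![A\parallel B]\!]=[\![A]\!]\parallel[\![B]\!]$. Translate a thread into its root worker in parallel with a second controller, the *manager*, with the private registers hidden. The manager remembers the component's previous state and the number $e$ of the next census. A round consists of five beats.

1. Each worker reads $O_\nu$. It reads $R$ from the raised $\mathit{est}$ flag with the largest census number, using $R=\mathbf 1$ if there is none. It evaluates the tests of its thread on $O_\nu R$, as in Lemma 2. It chooses a move, using the idle one exactly when the thread is blocked. It then creates the children's registers, tells (3), and is replaced by the children's workers.
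2. Each manager reads its state $s$. If the state has changed, and fewer than $N$ flags $\mathit{new}(e',s)$ with $e'<e$ are raised, it raises $\mathit{new}(e,s)$.
3. If some $\mathit{new}(e,s')$ is raised, a census is held, and each manager tells its token for $(e,s)$.
4. In a census, each manager determines $j=\min(k,n)$ for its own state and raises $\mathit{rec}(e,s,j)$.
5. In a census, each manager reads the records, taking 0 where no flag is raised. It computes $R_i$ by Lemma 4 and (2), raises $\mathit{est}(e,R_i)$, and increments $e$. With or without a census, it stops if its component has finished.

Controllers idle during beats in which they have no task. No flag with $e>E$ is needed, since no announcement is possible after $E$ censuses.

We show by induction on $t$ that, after $t$ rounds, the trees describe a computation of $A$, the flags describe its censuses and estimates, and the running managers are those of the live components.

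Assume this holds after round $t$. By Lemmas 5 and 6, the profile used by each worker is $\equiv$-equivalent to that of the source store. By Lemma 2, the choices in beat 1 are exactly the possible source steps. By Lemma 6, beat 2 makes exactly the announcements of Definition 3. The running managers are the participants, and they agree on $e$. Beats 3–5 therefore produce the correct records and estimates.

Controllers never block. The target is successful exactly when all managers have stopped, which happens at the end of the round in which the source succeeds. Relating the configurations that arise from the same history proves tracking. ∎

**Corollary 1 (Crisp simulation).** For every c-semiring $S$, every agent in $\mathcal L(S)$ is tracked by an agent over the Boolean semiring whose thresholds are all $\mathbf 0$.

*Proof.* An already successful agent is tracked by **success**. Otherwise, regard the whole agent as one component, placing it at the root of one tree. Sections 6 and 7.2 do not use the fact that the root is a thread. Every census has one participant, so the manager takes $j=1$ and tells no token. All remaining constraints are crisp. ∎

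This last translation does not preserve parallel composition.

### 7.4 Guessing Names

If unsuccessful computations may be added, counting can be replaced by guessing.

**Proposition 5.** For every $T$, there is a translation into $\mathcal L(T)$ satisfying conditions 1 and 2 of Definition 1. If $T$ is not idempotent, there is one into $\mathcal L_v(T)$.

*Proof.* Put $\Gamma=2kE|M|$. We modify the translation of Proposition 4. Each component first chooses a name in $\{1,\dots,\Gamma\}$, or remains anonymous. It then runs a test of fixed duration before starting its controllers. If no name was chosen twice, all components pass together. Otherwise some component never succeeds. We give two such tests, each using a new shared register $z'$.

*First test.* Suppose $a^2<a$ in $T$, and let $z'$ range over $\{0,\dots,\Gamma\}$. A component named $g$ tells the constraint with value $a$ at $z'=g$, and $\mathbf 1$ elsewhere. In the next step it tests the constraint with value $a^2$ at $z'=g$, and $\mathbf 1$ elsewhere. This is entailed iff $g$ was chosen at least twice, and in that case the component becomes $\mathit{loop}$. Anonymous components idle. The told constraints all have value $\mathbf 1$ at $z'=0$.

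*Second test.* For arbitrary $T$, let $z'$ range over $\{1,\dots,\Gamma+1\}$. For $g=1,\dots,\Gamma$, perform three steps, written without procedure calls. Components idle when they have no task.

1. Each component named $g$ tells the crisp constraint $c_g=(z'\ne g\vee u=1)$, using its private bit.
2. It executes $\mathbf{ask}(\mathbf 1)$ with pointwise threshold $\phi_g=(z'\ge g)\otimes c_g$.
3. Every component tells $z'>g$.

Suppose no smaller name is duplicated. At step 2, the constraint $z'\ge g$ absorbs everything told for smaller names. If $g$ has one holder, the store equals $\phi_g$ and the holder passes. If it has several, the store is strictly below each holder's threshold, and they remain blocked forever.

*The census.* No tokens are told. In beat 4, a participant in state $s$ raises a shared flag $\mathit{rec}(e,s,g)$, where $g$ is its name, or 0 if it is anonymous. Let $d(s)$ be the number of $g\ge1$ for which this flag is raised.

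Suppose that for some $s$ we have $d(s)<k$ and $\mathit{rec}(e,s,0)$ is raised. Then the managers idle forever. Otherwise $\min(k,d(s))=r_e(s)$ for every $s$, and they continue as before. Hence every successful target computation describes a successful source computation.

Conversely, fix a successful source computation. For each census $e$ and state $s$, select $r_e(s)$ participants in that state. At most $\Gamma$ components are selected. Give them distinct names, and leave the others anonymous. Every check then passes, and the target can follow the source computation to success. ∎

## 8 The Classification

**Theorem 1 (Classification).** Let the domain be finite with at least two elements, and let $S,T$ be c-semirings with $\mathbf 0\ne\mathbf 1$. For the embeddings of Definition 1:

1. $\mathcal L_v(S)$ embeds strongly in $\mathcal L_v(T)$ iff $\lambda(S)\le\lambda(T)$.
2. If $T$ is not idempotent, then $\mathcal L(S)$ embeds strongly in $\mathcal L(T)$ iff $\lambda(S)\le\lambda(T)$.
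3. $\mathcal L_v(S)$ embeds weakly in $\mathcal L_v(T)$ iff $S$ is idempotent or $T$ is not.
4. $\mathcal L(S)$ always embeds weakly in $\mathcal L(T)$.

*Proof.* Suppose $\lambda(S)\le\lambda(T)$. Given a signature, take $F$ from Proposition 1. Choose $k=\lambda(F)$ for part 1, and $k=\max(2,\lambda(F))$ for part 2. In each case $k$ is adequate and $k\le\lambda(T)$, so Proposition 4 gives a strong embedding.

Suppose instead that $k=\lambda(T)<\lambda(S)$. Then $k$ is adequate for $T$, since in part 2 we have $k\ge2$. Take $C$ from Proposition 3. Under a strong embedding, $[\![C]\!]^k$ must succeed, while $[\![C]\!]^{k+1}$ cannot succeed. This contradicts Proposition 2, and proves parts 1 and 2.

For $k=1$ the same contradiction needs only a weak embedding, which proves necessity in part 3. Sufficiency follows from part 1 if $S$ is idempotent, and from Proposition 5 if $T$ is not. Part 4 follows from Proposition 5. ∎

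By Examples 1 and 2, the valued languages form a chain $1<2<\dots<\omega$ under strong embedding, and every level is occupied. Fuzzy preferences are at the Boolean level. Integer costs are at the top, so neither real costs nor partially ordered criteria exceed them. The semiring of Example 3 is equivalent to $W_3$, although its powers stabilize as early as those of $W_2$.

The translations also retain information about final stores.

**Corollary 2 (Observables).** For each translation in Section 7, there is a map $\mathit{dec}$, independent of the translated agent of the given signature, such that

$$\mathit{dec}\bigl(\mathcal O([\![A]\!])\bigr)=\{h\circ\gamma:\gamma\in\mathcal O(A)\}.$$

If $\lambda(S)$ is finite, $\mathcal O(A)$ is thus recovered exactly.

*Proof.* The shared flags are free variables, and a result entails exactly those that were raised. It therefore determines the numbers $\hat n(f)$ of the last census. By Lemma 5 with $Y=X$, the profile of the final source store is $\equiv$-equivalent to $f_i(t)R_i$. At the time of that census, this product is $\prod_f f^{\hat n(f)}$.

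The first half of the proof of Lemma 5, with no component omitted, shows that $\prod_jf_j$ does not change afterwards. Hence the pointwise sums of $\prod_f f^{\hat n(f)}$ give the result of $hA$. If no census was held, the result is $\mathbf 1$. Finally, $h$ is the identity when $\lambda(S)$ is finite. ∎

## 9 Related Work

Bistarelli et al. (2014) regard quantitative information as an important gain in expressiveness over crisp timed languages. They do not compare the instances of their framework, and we know of no earlier classification of them. For valued thresholds, our results locate the gain in coordination: it lies in counting parallel agents. Their interleaved variant *tsccp-i* is not classified here.

Comparing concurrent languages by embeddings that preserve operators follows de Boer and Palamidessi (1994). Their modular embeddings also preserve choice, which we do not require. De Boer et al. (2000) separate *tccp* from untimed *ccp*. Nielsen et al. (2002) compare temporal constraint languages by their recursion and scoping mechanisms, and Linden et al. (2004) compare timed coordination primitives. Fages et al. (1998) study the expressiveness of crisp *ccp* over finite domains. These works vary the language or its semantics, whereas we keep both fixed and vary the preferences.

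Maps between c-semirings have been studied as abstractions of static constraint problems (Bistarelli et al. 2002; Li and Ying 2008). Our embeddings need no such map from source to target. Representing violations by auxiliary variables is also familiar for static problems (Petit et al. 2000). The constraints (3) adapt propagation on join trees (Shenoy and Shafer 1990) to a tree that grows during execution.

Lemma 1 is close to the finite embeddability theorem of Blok and van Alten (2002) for integral commutative residuated structures, and the idea of using a well-quasi-order comes from there. We add Maclagan's theorem to handle strict comparisons of sums with thresholds.

Proposition 2 uses symmetric executions, in the tradition of Angluin (1980) and Palamidessi (2003). Counting up to a fixed bound is a primitive of the network model of Emek and Wattenhofer (2013). The difference between $\lambda$ and $\kappa$ resembles collision detection by senders in beeping networks (Afek et al. 2013). The contribution here is the algebraic invariant, together with the bounded census showing that counting is the only obstacle to a strong embedding between valued languages.

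## 10 Conclusion and Future Work

Over a finite domain, the counting index completely orders the valued instances of *tsccp* under strong embedding. It does the same for the full language when the target is not idempotent. Weak embeddings are classified in all cases.

One case remains open: strong embeddings between full languages with an idempotent target, where Example 4 defeats our separation argument. The translations are effective once $F$ and the values of $h$ on $K$ are given, but they are large, and Lemma 1 gives no algorithm for finding $F$ in an arbitrary semiring. It would be useful to determine their optimal size, and to classify the semirings of index $\omega$ when final stores must be recovered exactly.
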